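\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tchi}{\tilde{\chi}}
\newcommand{\he}{\widehat{e}}
\newcommand{\bproof}{\par\smallskip\textit{Proof:} }
\newcommand{\eproof}{\hfill Q.E.D.\par\smallskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A momentum-balance proof of local end-effector formation convergence under sinusoidal disturbances
}
\author{Claude}
\date{Autonomous unpublished manuscript}

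\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the local convergence theorem of Wu, Jayawardhana, Garcia de Marina and Xu for end-effector formations controlled by virtual springs, joint damping and internal models. One integration of a momentum balance replaces the invariance principle, the repeated differentiation and the Cayley--Hamilton argument of the original proof. We assume that the internal models have no zero frequency and that the joints stay in a compact set of nonsingular postures. The original proof also needs both conditions, although it does not state them. In our proof, uniform bounds on the model may be used instead of compactness. An example shows that the theorem is false for step disturbances, which the original statement allows.
\end{abstract}

\section{INTRODUCTION}

Teams of manipulators that handle a common payload must hold their end-effectors in a given shape. For agents modeled as points, gradient laws that achieve such a shape from local measurements are well understood; see the survey \cite{Oh2015}. For manipulators, the shape is measured at the end-effectors, the control acts at the joints, and disturbances can enter at both places.

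Wu, Jayawardhana, Garcia de Marina and Xu \cite{Wu2021} proposed a controller for this setting that combines virtual springs and joint damping with lossless internal models of the type used in \cite{Bayu2008,Jafarian2016}. Their main result \cite[Theorem~4.1]{Wu2021} asserts local convergence to the desired shape. The problem without external disturbances was later analyzed with a strict Lyapunov function and large gains in \cite{Wu2022}, and with Barb\u{a}lat's lemma in \cite{Peng2023}. Task-space regulation under sinusoidal disturbances is studied in \cite{Wu2025}. We know of no proof of the theorem in \cite{Wu2021} other than the original one.

That proof starts from an energy balance and applies LaSalle's invariance principle. The remaining difficulty is to exclude a state of rest in which the internal models hold the springs under tension. For this purpose, the force balance is differentiated on the invariant set as many times as the internal models have states, and the resulting equations are combined by the Cayley--Hamilton theorem. Two conditions enter without being stated.

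Firstly, the last step divides by the constant coefficient of the characteristic polynomial of the internal model matrix $A$. Thus $A$ must be nonsingular, which excludes step disturbances. No proof can cover steps in general, because the theorem is then false (Example~\ref{ex-step}).

Secondly, the invariance principle requires the joint positions to stay in a compact set, and the energy does not bound them. If this condition is simply omitted, convergence can fail in the stated region (Example~\ref{ex-rank}).

In our main result, we prove the theorem under these two conditions, for arbitrary positive gains and with the energy threshold of \cite{Wu2021}. The same proof covers unbounded joint motion when the model satisfies uniform bounds. We keep the energy balance and replace the analysis of the invariant set by one observation: up to vanishing terms, the spring torque is the rate of change of a \emph{bounded} momentum. Since this torque varies more and more slowly, it must tend to zero. This argument uses only elementary calculus.

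The analytic devices involved are not new. That a square integrable signal with bounded derivative tends to zero is Tao's lemma \cite{Tao1997}, and the velocities are treated in this way in \cite{Peng2023}. Estimating a signal by its integral over a window goes back at least to Landau \cite{Landau1914}; it is used for Barb\u{a}lat's lemma in \cite{Farkas2016} and for the integrator of a PID-controlled manipulator in \cite{Zhao2026}. Absorbing an oscillating term into a change of variable is familiar from averaging \cite[Chapter~10]{Khalil2002}. Our contribution is the momentum \eqref{p}, through which these devices apply to the closed loop of \cite{Wu2021}.

\textit{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\col(\cdot)$ for stacking. A symbol without its agent index denotes the stacked vector or the block diagonal matrix. The notation $x(t)\to\cS$ means $\dist(x(t),\cS)\to0$, and $o(1)$ refers to $t\to\infty$.

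\section{Formulation}

\subsection{Manipulator dynamics and kinematics}
Following \cite{Wu2021}, we consider $N\ge2$ fully actuated manipulators
\begin{equation}\label{sys}
H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=u_i+d_i
\end{equation}
with joint positions $q_i\in\R^n$. The end-effector positions and the Jacobians are
\begin{equation*}
x_i=h_i(q_i)+x_{i0}\in\R^m,\qquad J_i=\partial h_i/\partial q_i,
\end{equation*}
where $m\le n$ and the bases $x_{i0}$ are fixed. As usual, all functions are smooth, $C_i$ is linear in $\dot q_i$, and the following properties hold.
\begin{itemize}
\item[\bf P1] $c_1I\le H_i(q_i)\le c_2I$ for some constants $c_1,c_2>0$.
\item[\bf P2] $\dot H_i=C_i+C_i^T$ along every motion.
\end{itemize}
The disturbance $d_i=d_{M,i}+J_i^Td_{E,i}$ consists of a joint torque and an end-effector force. They come from neutrally stable exosystems
\begin{equation*}
\dot v_{a,i}=S_{a,i}v_{a,i},\quad d_{a,i}=G_{a,i}v_{a,i},\quad a\in\{M,E\}.
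\end{equation*}

\subsection{Formation graph}
Let $\G$ be a connected undirected graph on $\{1,\dots,N\}$, and let $x^*\in\R^{mN}$ be a reference configuration. For the $k$th edge $(i,j)$, put $z_k=x_i-x_j$ and $z_k^*=x_i^*-x_j^*$. The edge errors $e_k$ and the desired shape $\cS$ are defined in one of two ways.
\begin{itemize}
\item \emph{Displacement-based:} $e_k=z_k-z_k^*$, and $\cS$ consists of the translates of $x^*$.
\item \emph{Distance-based:} $e_k=\|z_k\|^2-\|z_k^*\|^2$, and $\cS$ consists of the images of $x^*$ under rotations and translations.
\end{itemize}
Let $R(x)=\partial e/\partial x$. In the distance-based case, $(\G,x^*)$ is assumed to be infinitesimally rigid, i.e., $\ker R(x^*)$ is the tangent space of $\cS$ at $x^*$.

\subsection{End-effector formation control problem}
A configuration is \emph{reachable} if it equals $x(q)$ for some $q$. Let $\cS_W$ be the set of reachable points of $\cS$.

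\begin{problem}\label{prob}
Using at agent $i$ only $q_i$, $\dot q_i$, a compensator state and the relative positions of its neighbors, achieve $x(t)\to\cS_W$ and $\dot q(t)\to0$ from initial states near the desired shape.
\end{problem}

\section{Control Design}
This section recalls the controller of \cite{Wu2021}.\footnote{We correct some misprints of \cite{Wu2021} in the control law, in the equations \eqref{reg}, and in the sign of the residual disturbance.}

\subsection{Virtual springs}
The springs store the energy $\frac12K_P\|e\|^2$, where $K_P>0$. They exert the joint torque $-f$, with
\begin{equation}\label{f}
f=K_PJ^T\he,\qquad \he=\nabla_x\tfrac12\|e\|^2=R^Te.
\end{equation}
Let $\cS_r$ be the connected component of $\{x:\|e\|<r\}$ that contains $\cS$. (Other components may surround other shapes with the same edge lengths, such as a mirror image.) We call $r>0$ \emph{admissible} if $\he\ne0$ on $\cS_r\setminus\cS$. Like \cite{Wu2021}, we need the following standard fact, whose proof we include for completeness.

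\begin{fact}
Every $r>0$ is admissible in the displacement-based case, and every sufficiently small $r>0$ is admissible in the distance-based case.
\end{fact}

\bproof
In the first case, $R$ is constant, $\he=R^TR(x-x^*)$, and $\ker R$ consists of the translations. In the second, apply a rigid motion so that $x^*$ is a point of $\cS$ nearest to $x$. Then $y=x-x^*$ is orthogonal to the kernel of $R_*=R(x^*)$, while $e=R_*y+O(\|y\|^2)$ and $\he=R_*^TR_*y+O(\|y\|^2)$. Hence there are $c,\delta>0$ such that $\|e\|,\|\he\|\ge c\dist(x,\cS)$ whenever $\dist(x,\cS)\le\delta$. For $r\le c\delta$, the connected set $\cS_r$ cannot reach distance $\delta$ from $\cS$, so $r$ is admissible.
\eproof

\subsection{Joint damping}
With $\xi_i=\dot q_i$ and $K_D>0$, the term $-K_D\xi_i+g_i(q_i)$ damps the joints and cancels gravity.

\subsection{Disturbance rejection}
For $a\in\{M,E\}$, the internal model is an observable pair $(A_{a,i},\Gamma_{a,i})$ with $A_{a,i}$ skew-symmetric, such that
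\begin{equation}\label{reg}
\Sigma_{a,i}S_{a,i}=A_{a,i}\Sigma_{a,i},\quad
\Gamma_{a,i}\Sigma_{a,i}+G_{a,i}=0
\end{equation}
for some matrix $\Sigma_{a,i}$. Put
\begin{equation*}
A_i=\diag(A_{M,i},A_{E,i}),\quad
\Gamma_i(q_i)=\begin{bmatrix}\Gamma_{M,i}&J_i^T\Gamma_{E,i}\end{bmatrix}.
\end{equation*}
The complete control law is
\begin{equation}\label{law}
\left\{
\begin{aligned}
u_i&=-K_PJ_i^T\he_i-K_D\xi_i+g_i+\Gamma_i\chi_i\\
\dot\chi_i&=A_i\chi_i-\Gamma_i^T\xi_i.
\end{aligned}
\right.
\end{equation}
Let $\tchi_i=\chi_i-\col(\Sigma_{M,i}v_{M,i},\Sigma_{E,i}v_{E,i})$. By \eqref{reg}, the residual disturbance is $\Gamma\chi+d=\Gamma\tchi$, and the closed loop consists of $\dot q=\xi$ and
\begin{equation}\label{cls}
\left\{
\begin{aligned}
H\dot\xi&=-C\xi-K_D\xi-f+\Gamma\tchi\\
\dot{\tchi}&=A\tchi-\Gamma^T\xi.
\end{aligned}
\right.
\end{equation}
Its energy, as in \cite{Wu2021}, is
\begin{equation*}
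U=\tfrac12\|\tchi\|^2+\tfrac12K_P\|e\|^2+\tfrac12\xi^TH\xi.
\end{equation*}

\section{Main Result}
We fix an admissible $r$ and make the following assumption, which keeps the arms away from kinematic singularities.

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{itemize}
\item[(a)] The solution considered keeps $q$ in a compact set on which $J$ has full row rank. Angles of revolute joints may be counted modulo $2\pi$.
\item[(b)] $J$ is bounded and globally Lipschitz, and there are $\kappa,\sigma>0$ such that $\|C(q,\xi)\|\le\kappa\|\xi\|$ for all $q,\xi$, and $JJ^T\ge\sigma^2I$ whenever $x(q)\in\cS_r$.
\end{itemize}
\end{assumption}

In either case there are constants $\kappa,\sigma>0$ such that, as long as $x(t)\in\cS_r$,
\begin{equation}\label{bounds}
\|J\|\le\kappa,\quad \|\dot J\|,\|C\|\le\kappa\|\xi\|,\quad JJ^T\ge\sigma^2I.
\end{equation}
Case (a) covers the setting of \cite{Wu2021}, as explained in Remark~\ref{rem-scope}. Case (b) concerns the model alone and holds, for instance, for Cartesian arms.

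\begin{theorem}\label{thm}
Consider the manipulators \eqref{sys} under the control law \eqref{law}, with any $K_P,K_D>0$ and with $A$ nonsingular. Let $r$ be admissible, let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{init}
x(0)\in\cS_r,\qquad U(0)<\tfrac12K_Pr^2.
\end{equation}
Then the solution exists for all $t\ge0$, and $x(t)\to\cS_W$ and $\dot q(t)\to0$, as required in Problem~\ref{prob}.
\end{theorem}

\bproof
\emph{Energy.}
The spring energy has derivative $f^T\xi$, so \eqref{cls}, {\bf P2} and $A^T=-A$ give
\begin{equation*}
\dot U=-K_D\|\xi\|^2.
\end{equation*}
Thus $e$, $\xi$ and $\tchi$ are bounded, the solution exists for all $t\ge0$, and $\xi\in L^2$. By \eqref{init}, $x(t)$ stays in the closed set
\begin{equation*}
\mathcal K=\{x\in\cS_r:K_P\|e\|^2\le2U(0)\}.
\end{equation*}
The edge vectors $z_k$ are bounded on $\mathcal K$, and $\he$ is a polynomial in them. Hence, by \eqref{bounds}, $f$ and $\Gamma$ are bounded, while $\dot f$, $\dot\Gamma$ and $C$ are $O(\|\xi\|)$. By \eqref{cls} and {\bf P1}, $\dot\xi$ is bounded, so $\frac{d}{dt}\|\xi\|^3=O(\|\xi\|^2)$ is integrable. Therefore $\|\xi\|$ has a limit, which is zero because $\xi\in L^2$.

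\emph{Momentum.}
Consider the bounded signal
\begin{equation}\label{p}
p=H\xi-\Gamma A^{-1}\tchi.
\end{equation}
When it is differentiated along \eqref{cls}, the two terms $\Gamma\tchi$ cancel:
\begin{align*}
\dot p&=-f+(C^T-K_DI+\Gamma A^{-1}\Gamma^T)\xi-\dot\Gamma A^{-1}\tchi\\
&=-f+o(1).
\end{align*}
Since $\dot f\to0$, integration over a window of any fixed length $\tau>0$ yields
\begin{equation}\label{window}
p(t)-p(t+\tau)=\tau f(t)+o(1).
\end{equation}
Thus $\limsup_{t\to\infty}\|f(t)\|\le2\sup\|p\|/\tau$ for every $\tau$, so $f\to0$. As $\|f\|\ge K_P\sigma\|\he\|$, we obtain $\he\to0$. The set $\mathcal K$ is compact modulo translations, and $\he$ vanishes there only on $\cS$. Hence $x(t)\to\cS$ and $e(t)\to0$.

\emph{Reachability.}
It remains to replace $\cS$ by $\cS_W$, a step left implicit in \cite{Wu2021}. In case (a), $x(t)$ stays in a compact set of reachable points, so its limit points lie in $\cS_W$. In case (b), let $L>0$ be a Lipschitz constant of $J$, and evaluate $J^+=J^T(JJ^T)^{-1}$ at $q(t)$. The derivative of $y\mapsto x(q(t)+J^+y)$ is within $\frac12$ of the identity for $\|y\|\le\sigma^2/(2L)$. By the contraction principle, every point within $\sigma^2/(4L)$ of $x(t)$ is reachable. For large $t$, this includes the points of $\cS$ nearest to $x(t)$.
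\eproof

\begin{remark}\label{rem-scope}
Theorem~\ref{thm} covers every solution starting in $\cS_r$ to which the argument of \cite{Wu2021} applies. That argument divides by $\pm\det A$ and imposes the energy inequality in \eqref{init}. It assumes that $J$ has full rank where $\|e\|<r$, and its use of the invariance principle requires the joint trajectory to have compact closure. This closure is mapped into $\mathcal K$, so case (a) holds. The energy inequality is satisfied for any $x(0)\in\cS_r$, $\xi(0)$ and $\tchi(0)$ once $K_P$ is large enough. Our proof does not need $\G$ to be acyclic or minimally rigid.
\end{remark}

\begin{remark}
The proof in \cite{Wu2021} also concludes that the residual disturbance $w=\Gamma\tchi$ tends to zero. This follows by taking short windows. We have $\frac{d}{dt}(H\xi)=w+o(1)$ and $H\xi\to0$, so $\int_t^{t+\tau}w\,ds\to0$. Since $\dot w$ is bounded, $\limsup\|w\|\le\frac{\tau}{2}\sup\|\dot w\|$, and we let $\tau\to0$.
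\end{remark}

\section{EXAMPLES}
This section examines the hypotheses and is not used in the proof above. The first example shows that the nonsingularity of $A$ cannot be dropped, whatever the gains.

\begin{example}\label{ex-step}
Let $J(q^*)$ have full row rank, with $x(q^*)\in\cS$. Use the internal model for step forces, $A_{E,i}=0$ and $\Gamma_{E,i}=I_m$, and let $v_{M,i}=0$. Choose $q^0$ near $q^*$ with $x(q^0)\notin\cS$, and denote the errors there by $e^0$ and $\he^{\,0}$. Apply the constant forces
\begin{equation*}
d_{E,i}=K_P\he_i^{\,0}.
\end{equation*}
They satisfy \eqref{reg} with $v_{E,i}=1$, $S_{E,i}=0$ and $G_{E,i}=-\Sigma_{E,i}=K_P\he_i^{\,0}$. These forces cancel the springs exactly, so $(q,\xi,\chi)=(q^0,0,0)$ is an equilibrium of \eqref{sys}, \eqref{law} outside the desired shape. It satisfies Assumption~\ref{ass}(a), and its energy $\frac12K_P^2\|\he^{\,0}\|^2+\frac12K_P\|e^0\|^2$ tends to zero as $q^0\to q^*$. Thus \cite[Theorem~4.1]{Wu2021} fails for arbitrarily small steps and initial errors.
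\end{example}

The second example shows that, for a given $r$, Assumption~\ref{ass} cannot be weakened to pointwise full rank of $J$.

\begin{example}\label{ex-rank}
Take two arms with $H_i=I_2$, $C_i=0$, $g_i=0$, $x_{i0}=0$ and
\begin{equation*}
h_i(q_i)=(2+\tanh q_{i1})\col(\cos q_{i2},\sin q_{i2}).
\end{equation*}
Then $J$ is invertible everywhere. Let $e=x_1-x_2-\col(3,0)$, which vanishes at the reachable configuration $x_1=-x_2=\col(\frac32,0)$. Take zero disturbances and
\begin{equation*}
A_{a,i}=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
\Gamma_{a,i}=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\end{equation*}
On the set where $q_{i2}=\xi_{i2}=0$ for $i=1,2$, no torque acts on the second joints, so this set is invariant. There $\|x_1-x_2\|<2$, and hence $\|e(t)\|>1$ for all $t$. Yet every $r$ is admissible, and \eqref{init} holds for large $r$.
\end{example}

Lastly, we give a class of systems for which Assumption~\ref{ass}(a) holds automatically near a nonsingular desired posture. It contains the system simulated in \cite{Wu2021}, a square with one diagonal subject to the frequencies $1$ and $\pi/2$.

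\begin{proposition}
Let $x(q^*)\in\cS$, and let $J$ and $R$ have full row rank there. Suppose that $A$ is nonsingular and that, for each $i$, $A_{M,i}$ and $A_{E,i}$ have no common eigenvalue. Then every solution starting close enough to $(q,\xi,\tchi)=(q^*,0,0)$ satisfies Assumption~\ref{ass}(a).
\end{proposition}

\bproof
By \eqref{f}, \eqref{cls} and $\dot e=RJ\xi$, the vector $y=\col(e,\xi,\tchi)$ obeys $\dot y=F(q,\xi)y$ with $F$ continuous. For $F_*=F(q^*,0)$ and $P=\diag(K_PI,H(q^*),I)$, we have
\begin{equation*}
PF_*+F_*^TP=-2\diag(0,K_DI,0).
\end{equation*}
Hence $F_*y=\lambda y$ with $\operatorname{Re}\lambda\ge0$ forces $\xi=0$, and then
\begin{equation*}
\lambda e=0,\quad A\tchi=\lambda\tchi,\quad \Gamma\tchi=K_PJ^TR^Te.
\end{equation*}
If $\lambda=0$, then $\tchi=0$, and $e=0$ by the rank conditions. If $\lambda\ne0$, then $e=0$ and $\Gamma_i\tchi_i=0$. One of the two blocks of $\tchi_i$ vanishes because the spectra are disjoint, and the other by observability and the injectivity of $J_i^T$. So $F_*$ is Hurwitz.

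A strict quadratic Lyapunov function for $F_*$ remains one for $F(q,\xi)$ on a compact neighborhood of $(q^*,0)$, which we choose so that $J$ has full row rank on it. While $(q,\xi)$ is in this neighborhood, $\|y(t)\|\le c\|y(0)\|\exp(-\mu t)$ for fixed $c,\mu>0$, and therefore $\|q(t)-q(0)\|\le c\|y(0)\|/\mu$. A solution starting close enough to $(q^*,0,0)$ thus never leaves it.
\eproof

\section{CONCLUSIONS}
We have derived the local convergence theorem of \cite{Wu2021} from the energy balance and the integrated momentum balance \eqref{window}, for internal models without zero frequency and under Assumption~\ref{ass}. This covers the cases in which the original argument is valid, and it needs no analysis of invariant sets. Rejecting step disturbances in general requires a different controller.

\end{document}
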